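# Circuit-complexity bound on the cost of an individual classical or quantum computation with thermal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zurek's bound, as generalized by Kolchinsky, relates the heat of an individual computation $x\to y$ to the Kolmogorov complexity $K(x|y)$, which ignores how hard the computation is. We show that hardness sets the cost when the hardware is noisy. We study protocols built from arbitrary gates on at most three qubits, in which each qubit independently relaxes to a full-rank Gibbs state with probability $\varepsilon$ per step. Let $q$ combine the heat and noise of any one transition $x\to y$ with the size of the logical register. For fixed noise parameters and accuracy, we prove that $q$ bounds the circuit complexity of the entire input-output channel. The bound is independent of the number of auxiliary qubits and time steps, and it needs no computability assumption. On a lattice of fixed dimension, all but $q\,\mathrm{polylog}\,q$ gates can be deleted. With arbitrary connectivity, $q^{O(1/\varepsilon)}$ gates suffice, and this exponent is optimal up to a power of $\log(1/\varepsilon)$. In this model, with a logical register of polynomial size, some computations of Zurek cost $O(1)$ require exponential heat on every input.

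## I. Introduction

Von Neumann suggested that every elementary step of a computation dissipates heat of order $k_BT$ [1]. Landauer and Bennett showed instead that only the loss of information must be paid for [2,3]. Zurek expressed this for an individual computation $x\to y$, whose information loss is the conditional Kolmogorov complexity $K(x|y)$ [4]. Kolchinsky [5] derived a general version from Hamiltonian dynamics: every computable protocol $\mathcal P$ obeys

$$
\tfrac{\beta}{\ln 2}Q(x\to y)+\log_2\frac1{p(y|x)}+K(\mathcal P)\ \ge\ K(x|y)-O(1).\tag{1}
$$

The three terms on the left are heat, noise, and protocol complexity.

The right side of (1) does not depend on the difficulty of the computation. Take a permutation of $\ell$-bit strings that has a short definition but needs exponentially many gates. Its Zurek cost is $O(1)$, and perfect reversible hardware performs it without heat.

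Real hardware suffers thermal errors, and standard error correction generates heat at every step. This does not by itself give a lower bound. A protocol might keep almost all of its qubits in equilibrium, where noise is harmless, and still use them as workspace. It might also drive a huge number of qubits very weakly, exploiting the fact that dissipation is quadratic in the driving strength.

In this paper, we bound what any such strategy can achieve for three-qubit gates subject to independent thermal noise. On a lattice, the cost of a single transition $x\to y$ is at least the circuit complexity of the whole input-output channel, up to a polylogarithmic factor. This recovers a form of von Neumann's principle. With arbitrary connectivity that principle fails, because equilibrium qubits can reduce the heat per necessary gate exponentially. Cost and complexity remain polynomially related, and we determine the exponent up to logarithmic factors.

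Section II gives the setup. Section III states the results, and Sec. IV applies them to two examples. Earlier work and limitations are discussed in Secs. V and VI. The proofs are in the appendices.

## II. Preliminaries

### A. Physical setup

The machine consists of finitely many qubits, called sites. Site $w$ has its own Hamiltonian, with Gibbs state $\gamma_w\ge\mu I$ at inverse temperature $\beta$, where $0<\mu\le1/2$. We write $\gamma_F=\bigotimes_{w\in F}\gamma_w$ and omit the subscript when it is clear. A set $A$ of $n\ge 1$ sites is the logical register. The remaining, auxiliary sites start in their Gibbs states.

A protocol $\mathcal P$ has $T$ layers. Each layer partitions the sites into gates of at most three sites, so an idle site counts as an identity gate. Gate $g$ applies an arbitrary unitary $U_g$ to its sites and to a private finite bath, which starts in a Gibbs state $\pi_g$. The resulting channel on its sites is $\Phi_g$. The protocol is *local in dimension $\nu$* if the sites lie in $\mathbb Z^\nu$ and every gate acts on a connected set.

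Noise acts before the first layer and after every layer. Each site is independently swapped with a fresh thermal copy of itself with probability $\varepsilon\in(0,1/2]$. The swap is controlled by a thermal coin whose energy does not change.

This is a special case of the two-point measurement setup of [5]. The environment consists of everything except $A$. It starts in a product Gibbs state $\pi$ and has energy eigenstates $|b\rangle$ with energies $e_b$. If $U$ is the total unitary and $x,y\in\{0,1\}^n$, then

$$
p(y|x)=\sum_{b,c}\pi(b)|\langle y,c|U|x,b\rangle|^2,\qquad
Q(x\to y)=\sum_{b,c}\frac{\pi(b)|\langle y,c|U|x,b\rangle|^2}{p(y|x)}(e_c-e_b).
$$

We define the *cost* of the individual computation as

$$
q=\beta Q(x\to y)+2\ln\frac1{p(y|x)}+n .\tag{2}
$$

The last noise step guarantees $p(y|x)\ge(\varepsilon\mu)^n$. Hence $q$ exceeds $\beta Q(x\to y)$ by at most $n[1+2\ln(1/\varepsilon\mu)]$.

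### B. Complexity of the protocol

Let $\Lambda$ be the quantum channel that $\mathcal P$ induces on $A$. Let $C_\eta(\mathcal P)$ be the least number of gates in a noiseless circuit whose channel is within $\eta$ of $\Lambda$ in diamond norm. Its gates are arbitrary channels on at most three qubits, and qubits may be prepared and discarded.

To *delete* a gate of $\mathcal P$ is to replace it by the channel that discards its input and outputs $\gamma$. After deletions, only the surviving gates need to be executed.

We say that $\mathcal P$ *computes* $f:\{0,1\}^\ell\to\{0,1\}^\ell$ if the following holds. An input $u$ is encoded in $x$ by a fixed arrangement of copies of its bits and of constants. For every $u$, each of $\ell$ designated bits of $y$ equals the corresponding bit of $f(u)$ with probability at least $2/3$.

## III. Main results

### A. Cost of driving the gates

Our first result bounds the heat and noise of one transition by a sum over all gates.

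**Result 1.** For every protocol of Sec. II and all $x,y$,

$$
\beta Q(x\to y)+2\ln\frac1{p(y|x)}\ \ge\ \frac{\varepsilon}{36}\sum_g\|\Phi_g(\gamma)-\gamma\|_1^2 .\tag{3}
$$

In particular, $q\ge n$. Inequality (3) does not count gates. Those that preserve $\gamma$ contribute nothing, and arbitrarily many others may each contribute very little. The next two results show how far such gates can matter.

### B. Circuit-complexity bounds

Fix any transition $x\to y$ and an accuracy $0<\eta\le1$, and put $\Gamma=q/(\varepsilon\mu\eta)$.

**Result 2.** If $\mathcal P$ is local in dimension $\nu$, one can delete all but

$$
q\left(\frac{\ln\Gamma}{\varepsilon\mu}\right)^{c_\nu}\tag{4}
$$

of its gates while changing $\Lambda$ by at most $\eta$ in diamond norm. The constant $c_\nu$ depends only on $\nu$.

**Result 3.** There is an absolute constant $c$ such that every protocol of Sec. II, with any connectivity, obeys

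$$
C_\eta(\mathcal P)\le\Gamma^{c/\varepsilon}.\tag{5}
$$

Although $q$ refers to one classical transition, both approximations hold for all inputs, including those entangled with a reference. For a lattice protocol with fixed $\varepsilon,\mu,\eta,\nu$, Result 2 gives a counterpart of (1):

$$
\beta Q(x\to y)+2\ln\frac1{p(y|x)}+n\ \ge\ \frac{C_\eta(\mathcal P)}{\mathrm{polylog}\,C_\eta(\mathcal P)}.
$$

A circuit of $s$ gates can be specified to accuracy $\eta$ with $O(s\ln(2s/\eta))$ bits. The cost $q$ therefore also bounds the description length of $\Lambda$ at finite accuracy, even when the gates, energies and temperature are uncomputable. In (1), protocol complexity can substitute for heat. Here, complexity beyond what the register size allows must itself be paid for with heat.

### C. Achievability

Result 2 matches known fault-tolerant constructions. Below a constant noise threshold, local concatenated codes in one, two or three dimensions [6,7] simulate a local circuit of $s$ gates, counting idle steps, using $s\,\mathrm{polylog}\,s$ noisy local unitaries, resets and idle steps. Each such operation can be implemented with $O(1)$ heat, and unused sites stay in equilibrium. In that regime, the minimal cost of computing a function equals its local quantum circuit size, up to polylogarithmic factors and a constant change in the allowed error.

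The exponent in Result 3 requires a new construction.

**Result 4.** There are absolute constants $\varepsilon_0,c'>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\gamma_w=I/2$, and allow arbitrary connectivity. Then every $f:\{0,1\}^\ell\to\{0,1\}^\ell$ is computed by a classical protocol with $n=O(\ell^3)$ and

$$
\beta Q(x\to y)\le(\ell/\varepsilon)^{c'}\,2^{\varepsilon\ell\,\ln^{c'}(1/\varepsilon)}\qquad\text{for all }x,y.\tag{6}
$$

## IV. Examples

### A. Example 1: A hard reversible computation

Let $s\ge\ell$. Round the gates of an $s$-gate circuit to channels with rational matrix entries, to accuracy $1/(100s)$. There are $2^{O(s\ln s)}$ rounded circuits, counting input arrangements. Each computes at most one Boolean function with success probability above $1/2$.

For large $\ell$ and a suitable $s=\Theta(2^\ell/\ell)$, some function of $\ell-1$ bits is therefore missed. The first such function $\chi$ can be found by exhaustive search. Define the permutation

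$$
f(v,z)=(v,z\oplus \chi(v)).
$$

Then $K(u|f(u))=O(1)$ for every $u$.

Any protocol that computes $f$ has $C_{1/10}(\mathcal P)=\Omega(2^\ell/\ell)$. Fix $\varepsilon$ and $\mu$, and let $n$ be polynomial in $\ell$. Results 2 and 3 give, for *every* $x$ and $y$,

$$
\beta Q(x\to y)\ge
\begin{cases}2^\ell/\ell^{O(1)}&\text{on a lattice of fixed dimension,}\\ 2^{\Omega(\varepsilon\ell)}&\text{with arbitrary connectivity.}\end{cases}
$$

### B. Example 2: Table lookup

The protocol of Result 4 computes the same $f$ by sending its input down an exponentially large tree of reversible switches. The switches begin in equilibrium. Only those on the selected path hold useful information, and errors elsewhere are never corrected.

For small fixed $\varepsilon$, the heat (6) is exponentially smaller than the number of gates that any circuit for $f$ needs. Locality therefore cannot be dropped from Result 2. The same comparison shows that the exponent in (5) must be at least $1/[\varepsilon\ln^{c'}(1/\varepsilon)]$.

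## V. Relation to prior work

The setup, and the question of how heat, noise and protocol complexity trade off, come from Kolchinsky [5]. His achievability construction uses noiseless memory and unrestricted many-body control, so it is consistent with our bounds.

The closest technical precedent is due to Aharonov, Ben-Or, Impagliazzo and Nisan [8]. They showed that noise contracts the information in a reversible circuit, so its size must be exponential in its depth. They also preserved bits using majority trees. We use both ideas. Their model excludes resets, whereas cooling permits long computations [9]. Stilck França and García-Patrón [10] extended entropy contraction to gates that move the fixed point of the noise, with a penalty of first order in the displacement. Lemma 1 below has a second-order penalty, as comparison with heat requires.

The entropy production of given Boolean circuits is studied in [11,12]. Levitin and Toffoli [13] bound the dissipation per step of a noisy reversible machine. Meier and Yamasaki [14] derive energy lower bounds in an oracle model, and Bergach [15] derives them from a postulated cost of holding each live bit. Our bounds range over all protocols in the model, with no oracle and no postulated cost per bit or gate. To our knowledge, Results 2–4 are new.

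Our proofs adapt several established tools: tilted channels from counting statistics [16], percolation arguments for noisy circuits [17], and reverse Poincaré inequalities [18]. The lookup construction combines bucket-brigade routing [19,20], computation on uninitialized registers [21], and multiplexing [22].

## VI. Discussion

For the noisy machines considered here, the cost of one transition bounds the complexity of everything the machine does to its logical register. This also bears on the Physical Church–Turing thesis, which [5] invokes to justify its computability assumption. Without that assumption, polynomial cost implies simulation by quantum circuits of polynomial size. The conclusion is nonuniform: it does not say that these circuits can be generated by an algorithm.

The restrictions of the model matter. We assume bounded gate size, bounded site energies, and a positive rate of independent thermalization. We do not treat memories protected by static many-body interactions. The bounds weaken as $\varepsilon\to0$, as they must, and we have not optimized their constants. It remains open whether the logarithmic factors in (4) and (6) are necessary.

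## Appendix A: Derivation of (3)

Jensen's inequality and the definition of $Q$ give

$$
p(y|x)e^{-\beta Q(x\to y)/2}\le\sum_{b,c}\sqrt{\pi(b)\pi(c)}\,|\langle y,c|U|x,b\rangle|^2
=\mathrm{Tr}\big[(|y\rangle\langle y|\otimes\pi^{1/2})U(|x\rangle\langle x|\otimes\pi^{1/2})U^\dagger\big].
$$

Regard operators as vectors with the Hilbert–Schmidt inner product, and trace out the private baths one at a time. The right side becomes a matrix element of a product of maps, taken between the unit vectors $|x\rangle\langle x|\otimes\gamma^{1/2}$ and $|y\rangle\langle y|\otimes\gamma^{1/2}$. Gate $g$ contributes

$$
\mathcal T_g=\mathcal V^\dagger\mathcal U\mathcal V,\qquad \mathcal V(O)=O\otimes\pi_g^{1/2},\qquad \mathcal U(O)=U_gOU_g^\dagger .
$$

Here $\mathcal V$ is an isometry and $\mathcal U$ is unitary. Noise on site $w$ contributes $(1-\varepsilon)\,\mathrm{id}+\varepsilon\Pi_w$, where $\Pi_w$ projects onto $\gamma_w^{1/2}$.

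Split each noise map into two positive square roots, and let $\mathcal S_g$ be the product of these roots over the sites of $g$. The matrix element is then at most $\prod_g\|\mathcal S_g\mathcal T_g\mathcal S_g\|$.

Let $e=\gamma_g^{1/2}$, and let $\psi$ be the angle between the rays of $\mathcal Ve$ and $\mathcal U\mathcal Ve$. These vectors purify $\gamma_g$ and $\Phi_g(\gamma_g)$, so $\|\Phi_g(\gamma)-\gamma\|_1\le2\sin\psi$.

Take unit vectors $v,v'$ at angles $\phi,\phi'$ from $e$. The map $\mathcal S_g$ fixes $e$ and has norm at most $\sqrt{1-\varepsilon}$ on its orthogonal complement. Hence $\|\mathcal S_gv\|^2\le1-\varepsilon\sin^2\phi$, and $\mathcal S_gv$ is at angle at most $\phi$ from $e$. The same holds for $v'$. The angle between $\mathcal V\mathcal S_gv'$ and $\mathcal U\mathcal V\mathcal S_gv$ is thus at least $\psi-\phi-\phi'$.

One of $\phi$, $\phi'$ and $\psi-\phi-\phi'$ is at least $\psi/3$. In each case,

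$$
|\langle v',\mathcal S_g\mathcal T_g\mathcal S_gv\rangle|^2\le1-\varepsilon\sin^2\frac\psi3\le1-\frac{\varepsilon}{36}\|\Phi_g(\gamma)-\gamma\|_1^2 .
$$

Multiplying over gates and taking logarithms proves (3). ∎

## Appendix B: Derivation of (4)

### 1. Notation

Let $R_F$ replace the sites in $F$ by $\gamma_F$. Define $\theta\in[\varepsilon/4,1/2]$ by $(1-\theta)^4=1-\varepsilon$, and put

$$
\kappa=\theta^3,\qquad N=\bigotimes_w[(1-\theta)\,\mathrm{id}+\theta R_w].
$$

A noise step is $N^4$. Add a layer $0$ of one-site identity gates, and absorb one factor $N$ into each gate: $G_g=N\Phi_g$. Every layer $t=0,\dots,T$ is now followed by $N^3$, and $G_g-\kappa R_g$ is completely positive.

For Hermitian $X$, let $[X]$ be the least $d$ with $-d\gamma\le X\le d\gamma$. Channels that fix $\gamma$ do not increase $[X]$. For Hermitian $k$ we have $\mathrm{Tr}\,Xk\le[X]\,\mathrm{Tr}\,\gamma|k|$. Put $X_g=G_g(\gamma)-\gamma$ and $d_g=[X_g]$. By (3),

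$$
\sum_gd_g^2\le36q/(\varepsilon\mu^6).\tag{B1}
$$

We will modify the gates. Call a circuit of this layered form *admissible* if its layer-$0$ gates fix $\gamma$ and all its gates satisfy $G_g(\gamma)\ge\kappa\gamma$.

Let $Z$ be a finite reference system, possibly entangled with the input. For disjoint sets of sites, define

$$
J_\rho(F)=D(\rho_{ZF}\|\rho_Z\otimes\gamma_F),\qquad
J_\rho(F|F')=J_\rho(F\cup F')-J_\rho(F')=D(\rho_{ZFF'}\|\rho_{ZF'}\otimes\gamma_F).
$$

Write $J(\rho)$ for the value on all sites. By data processing, $J(F|F')$ increases with $F'$. It does not increase under channels on $F'$, or under $\gamma$-preserving channels on $F$. Moreover,

$$
J_{N\rho}(F|F')\le(1-\theta)J_\rho(F|F').\tag{B2}
$$

Indeed, data processing and convexity bound the left side by the mean of $J_\rho(S|F')$, where $S\subseteq F$ is the random set of unreplaced sites. Order the sites. The chain rule gives $J_\rho(S|F')\le\sum_{w\in S}J_\rho(w|F'\cup F_{<w})$, and averaging gives (B2).

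### 2. Two lemmas for arbitrary connectivity

**Lemma 1.** In an admissible circuit, let $\omega_t$ be the state just after the gates of layer $t$. There are numbers $j_t$, independent of the input, such that $J(\omega_t)\le j_t$, the initial state has $J\le j_0$, and

$$
\sum_tj_t\le W:=\frac1\theta\Big[n\ln\frac2\mu+\frac1{\theta\kappa^2}\sum_gd_g^2\Big].
$$

*Proof.* Take $j_0=n\ln(2/\mu)$. Let $k_g=\ln G_g(\gamma)-\ln\gamma$. We have $\max(1-d_g,\kappa)\gamma\le G_g(\gamma)\le(1+d_g)\gamma$, so operator monotonicity gives $\|k_g\|\le d_g/\kappa$. Also $\mathrm{Tr}\,\gamma k_g\le0$. If $\omega_g$ is the marginal of $\omega_t$ on a gate $g$ of layer $t$, Pinsker's inequality gives

$$
\mathrm{Tr}\,\omega_gk_g\le\|\omega_g-\gamma\|_1\frac{d_g}\kappa\le\theta D(\omega_g\|\gamma)+\frac{d_g^2}{2\theta\kappa^2}.
$$

Now write

$$
J(\omega_t)=D\Big(\omega_t\,\Big\|\,\omega_Z\otimes\bigotimes_gG_g(\gamma)\Big)+\sum_g\mathrm{Tr}\,\omega_gk_g .
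$$

The first term is at most $(1-\theta)^3J(\omega_{t-1})$, by data processing and (B2). Also $\sum_gD(\omega_g\|\gamma)\le J(\omega_t)$. We may therefore take $j_t=(1-\theta)j_{t-1}+\sum_{g\text{ in layer }t}d_g^2/(\theta\kappa^2)$. Summing over $t$ proves the lemma. ∎

Call two gates adjacent if they lie in consecutive layers and share a site. Distances below refer to this graph, which has degree at most six. A *core* is a set of gates that includes the gates touching $A$ in layers $0$ and $T$.

**Lemma 2.** In an admissible circuit, suppose that all gates at distances $1,\dots,2L+1$ from a core fix $\gamma$. Deleting all gates at distance greater than $L+1$ changes $\Lambda$ by at most $2\sqrt{(1-\theta)^LW}$.

*Proof.* Let $F_j^t$ be the sites of the layer-$t$ gates at distance at most $j$. Then $F_{j-1}^{t-1}\subseteq F_j^t\subseteq F_{j+1}^{t-1}$. For $i\le j$, let $\Delta_t(i,j)=J(F_j^t)-J(F_i^t)$, evaluated on the state entering layer $t$.

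Auxiliary sites start in equilibrium, so $\Delta_0(i,j)=0$. For $t\ge1$ and $1\le i\le j\le2L$, the inclusions, (B2) and data processing give

$$
\Delta_t(i,j)\le(1-\theta)\Delta_{t-1}(i-1,j+1).
$$

Iterate $L$ times or until layer $0$ is reached. Lemma 1 then yields $\sum_t\Delta_t(L,L+1)\le2(1-\theta)^LW$.

Let $D_t$ be the relative entropy between the original and pruned states on $ZF_{L+1}^t$, just before layer $t$. Then $D_0=0$. Put $S=F_{L+1}^t\cap F_{L+1}^{t-1}$, which contains $F_L^t$. In the pruned circuit, the sites of $F_{L+1}^t\setminus S$ arrive in independent Gibbs states. The chain rule and data processing give

$$
D_t\le D_{t-1}+J(F_{L+1}^t\setminus S\,|\,S)\le D_{t-1}+\Delta_t(L,L+1).
$$

Since $A\subseteq F_0^T$, Pinsker's inequality proves the claim for every input and reference. ∎

### 3. Lattice protocols

On a lattice, a ball of radius $r\ge1$ contains at most $v(r)=O(r^{\nu+1})$ gates. Constants in this subsection depend on $\nu$. Choose

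$$
L=\lceil c_1\theta^{-1}\ln\Gamma\rceil,\qquad\lambda=2L+1,\qquad d_*=\min\{\kappa/3,\ 1/(4v(\lambda))\}.
$$

The *seeds* are the gates with $d_g>d_*$, together with those touching $A$ in layers $0$ and $T$. By (B1), their number satisfies

$$
s_0\le2n+d_*^{-2}\sum_gd_g^2\le q\,(\ln\Gamma/\varepsilon\mu)^{O(1)}.
$$

Decompose each other gate with $d_g>0$ as

$$
G_g=(1-2d_g)G_g^{\rm off}+2d_gG_g^{\rm on},
$$

where $G_g^{\rm on}$ prepares $\gamma+X_g/(2d_g)$. This state lies between $\gamma/2$ and $3\gamma/2$. Since $3d_g\le\kappa$, the remainder $G_g^{\rm off}$ is a channel, and it fixes $\gamma$. We may thus regard each such gate as independently on with probability $2d_g$. Nonseed gates with $d_g=0$ are always off.

Grow a cluster from the seeds. Reveal the status of every nonseed gate within distance $\lambda$ of the cluster, add those that are on, and repeat. Conditioned on this exploration, the unrevealed gates keep their original independent laws, so they still act as $G_g$. The conditional circuit is admissible, and Lemma 2 applies with the cluster as its core.

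Every added gate is reached from a seed by a chain of distinct gates that are on, with steps of length at most $\lambda$. The expected number of chains of length $k$ is at most

$$
s_0(2d_*v(\lambda))^k\le s_02^{-k}.
$$

So the expected number of added gates is at most $s_0$. Each contributes $1/4$ to $\sum d_g^2$. The constant $W'$ of the conditional circuit therefore satisfies $\mathbb EW'\le(\Gamma L)^{O(1)}$.

Let $k_0=\lceil\log_2(8s_0/\eta)\rceil$. Except with probability $\eta/8$, there is no chain of length $k_0$, and all revealed gates lie within distance $k_0\lambda$ of the seeds.

Now delete from the original circuit all gates farther than $k_0\lambda$ from the seeds. This is a deterministic choice. Couple the two circuits by using the same statuses. Outside the exceptional event, Lemma 2 prunes both conditional circuits to the same circuit. Deletion cannot increase $W'$. By convexity, the two channels differ by at most

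$$
\eta/4+4\sqrt{(1-\theta)^L\,\mathbb EW'},
$$

which is at most $\eta$ for large enough $c_1$. At most $s_0v(k_0\lambda)$ gates remain, proving (4). ∎

## Appendix C: Derivation of (5)

When balls grow exponentially, the previous argument fails, because the gates that are switched on inject too much free energy. We instead show that the response to all weakly driven gates is small.

### 1. Local estimates

Write $E_F=R_F^\dagger$, $\langle k\rangle_\sigma=\mathrm{Tr}\,\sigma k$, $\|k\|_\sigma=\langle k^\dagger k\rangle_\sigma^{1/2}$ and $k\circ k'=(kk'+k'k)/2$.

The Bures distance is defined by $\delta(\rho,\sigma)^2=2-2\|\sqrt\rho\sqrt\sigma\|_1$. It contracts under channels and obeys $\delta^2\le D(\rho\|\sigma)$. Choosing purifications at distance $\delta$ gives, for Hermitian $k$,

$$
|\langle k\rangle_\rho-\langle k\rangle_\sigma|\le2\delta\|k\|_\sigma+\delta^2\|k\|.\tag{C1}
$$

**Lemma 3.** Let $\rho=N\omega$ and $O=N^\dagger O_0$, where $O_0$ is Hermitian with $\|O_0\|\le1$. There are $z_w\ge0$ with $\sum_wz_w\le(J(\omega)+1)/\theta$ such that the following holds. If $|F|\le M$ and $\zeta^2=2M^2\sum_{w\in F}z_w$, then

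$$
\delta(\rho,R_F\rho)\le\zeta,\qquad\|O-E_FO\|_{R_F\rho}\le\zeta.\tag{C2}
$$

If also $Y$ is traceless and Hermitian on $F_0\subseteq F$, and $k=\mathrm{Tr}_{F_0}(OY)$, then

$$
|\langle k\rangle_{R_F\rho}|\le\sqrt2\,[Y]\zeta,\qquad|\langle k\rangle_\rho-\langle k\rangle_{R_F\rho}|\le4[Y]\zeta^2.\tag{C3}
$$

*Proof.* Put $V_w(O)=E_w[(O-E_wO)^2]$ and $z_w=D(\rho\|R_w\rho)+\langle V_w(O)\rangle_\rho$.

To sum the first terms, apply noise of strength $\theta_w$ to each site $w$ of $\omega$. Call the result $\sigma$, and let $\varphi=J(\sigma)$. This function is convex in each $\theta_w$, so

$$
D(\sigma\|R_w\sigma)=\varphi-\varphi|_{\theta_w=1}\le-\partial\varphi/\partial\theta_w .
$$

The left side decreases as noise increases. Sum over $w$ and integrate along the diagonal from $0$ to $\theta$. This gives $\theta\sum_wD(\rho\|R_w\rho)\le J(\omega)$.

For the second terms, order the sites and put $O_w=N_{<w}^\dagger O_0$. Direct expansion gives $N_w^\dagger(O_w^2)-(N_w^\dagger O_w)^2\ge\theta V_w(O_w)$. Kadison's inequality gives $N_{>w}^\dagger V_w(O_w)\ge V_w(O)$. Apply $N_{>w}^\dagger$ to the former inequality and telescope:

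$$
\theta\sum_wV_w(O)\le N^\dagger(O_0^2)-O^2\le I.
$$

This proves the bound on $\sum_wz_w$.

The triangle inequality gives $\delta(\rho,R_F\rho)^2\le M\sum_{w\in F}D(\rho\|R_w\rho)$. The maps $E_w$ with $w\in F$ are commuting orthogonal projections for $\|\cdot\|_{R_F\rho}$. Using this, $0\le V_w(O)\le I$, and purifications, we obtain

$$
\|O-E_FO\|_{R_F\rho}^2\le\sum_{w\in F}\langle V_w(O)\rangle_{R_F\rho}\le\sum_{w\in F}\big[2\langle V_w(O)\rangle_\rho+2\delta(\rho,R_F\rho)^2\big]\le\zeta^2.
$$

This proves (C2).

For (C3), assume $[Y]=1$ and put $\tilde O=O-E_{F_0}O$. Then $k=\mathrm{Tr}_{F_0}[\tilde O(\gamma+Y)]$, and $\gamma+Y$ is a state bounded by $2\gamma$. Kadison's inequality gives $k^2\le2E_{F_0}(\tilde O^2)$, so $\|k\|_{R_F\rho}\le\sqrt2\zeta$. Also $\|k\|\le1$. The first claim follows directly, and the second follows from (C1). ∎

We also need the *score* $h$ of a Hermitian operator $Y$, defined by $Y=\gamma\circ h$. Its norm is

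$$
\|Y\|_*:=\|h\|_\gamma=\max\{\mathrm{Tr}\,Yk:\ k=k^\dagger,\ \|k\|_\gamma\le1\}\le[Y].
$$

By Kadison's inequality, channels that fix $\gamma$ do not increase this norm. The score of $NY$ is $N^\dagger h$. The $E_w$ are commuting orthogonal projections whose only common fixed vectors are constants. Hence

$$
\|NY\|_*\le(1-\theta)\|Y\|_*\qquad\text{if }\mathrm{Tr}\,Y=0.\tag{C4}
$$

If $Y$ acts on at most $M$ sites, then

$$
\|h\|\le m_Y,\qquad h\gamma h\le m_Y^2\gamma,\qquad\text{where }m_Y=[Y]\,(1+M\ln(1/\mu)).\tag{C5}
$$

To prove this, work in an eigenbasis of $\gamma$, with eigenvalues $p_i$. Put $\hat Y=\gamma^{-1/2}Y\gamma^{-1/2}$ and $t_{ij}=\ln(p_j/p_i)$. The entries of $\gamma^{-1/2}h\gamma^{1/2}$ are

$$
\hat Y_{ij}+\frac{\tanh(t_{ij}/2)}{t_{ij}}\,\big(\hat Y\ln\gamma-(\ln\gamma)\hat Y\big)_{ij}.
$$

The function $\tanh(t/2)/t=\sum_{j=1,3,5,\dots}4/(t^2+\pi^2j^2)$ is positive definite and equals $1/2$ at zero. Its Schur multiplier therefore has norm at most $1/2$. Thus $\|\gamma^{-1/2}h\gamma^{1/2}\|\le m_Y$, which implies both parts of (C5).

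### 2. Removing weak driving

By (B1), the constant in Lemma 1 satisfies $W\le\Gamma^{O(1)}$. If $T>\lceil W/\eta^2\rceil$, some layer $t$ among the last $\lceil W/\eta^2\rceil$ has $j_t\le\eta^2$. Replace layers $0,\dots,t$ by one layer of the maps $R_w$. By Pinsker's inequality, this changes $\Lambda$ by at most $\sqrt2\eta$. We may therefore assume $T\le\Gamma^{O(1)}$.

Fix an integer $L\ge1$ and a threshold $d_*\le\kappa/2$, and put $M=3^{L+1}$. Below, "poly" means at most $(M\Gamma)^{O(1)}$, with an absolute exponent.

Call a gate $a$ *weak* if $0<d_a\le d_*$. Replace each weak gate by $G_a-sX_a\mathrm{Tr}_a$, for $0\le s\le1$. These circuits are admissible and obey Lemma 1 with the same $W$. At $s=1$, all weak gates fix $\gamma$.

Fix an input, an output observable of norm at most one on $ZA$, and a value of $s$. Let $\rho_t=N\omega_t$ and $\rho_t'=N^2\omega_t$. Let $O_t$ and $O_t'$ be the observable evolved backward to these two points. The derivative of its expectation with respect to $s$ is $-\sum_ar_a$, where a weak gate in layer $t$ contributes

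$$
r_a=\mathrm{Tr}\big[O_t\,(NX_a\otimes\mathrm{Tr}_a\rho_t)\big].
$$

We will prove that, for every layer,

$$
\Big|\sum_{a\text{ in layer }t}r_a\Big|\le\theta^{-1}(1-\theta)^L\Big(\sum_gd_g^2\Big)^{1/2}+\sqrt{d_*}\ \mathrm{poly}.\tag{C6}
$$

*Step 1: Exceptional gates.* Let $F_a^j$ be the sites in the forward light cone of $a$ at layer $t+j$, for $j\le L$. Each cone has at most $M$ sites and at most $M$ gates. Each site or gate lies in at most $M$ cones from layer $t$.

Always $|r_a|\le d_*$. If $t+L>T$, then $r_a=0$ unless the cone meets $A$. This happens for at most $nM$ gates, so (C6) holds. Assume from now on that $t+L\le T$.

Lemma 3 applies to both $(\rho_t,O_t)$ and $(\rho'_t,O'_t)$. Let $z_{w,t}$ be the sum of the two resulting weights, and define

$$
\xi_a^2=2M^2\sum_{j=0}^L\sum_{w\in F_a^j}z_{w,t+j}+\Big(\sum_{g\text{ in the cone of }a}d_g\Big)^2 .
$$

Then $\sum_a\xi_a^2\le\mathrm{poly}$. The gates with $\xi_a>\kappa/2$ therefore contribute at most $d_*\,\mathrm{poly}$. We omit them from all further sums.

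*Step 2: Propagation through the cone.* Define $G_g^0=G_g-X_g\mathrm{Tr}_g$ if $d_g\le\kappa/2$, and $G_g^0=R_g$ otherwise. These are channels that fix $\gamma$.

Start with $Y_a^0=NX_a$. To obtain $Y_a^{j+1}$, extend $Y_a^j$ by $\gamma$ to $F_a^{j+1}$. Then apply $N^2$, the gates $G_g^0$ of the next layer, and $N$. Each $Y_a^j$ is traceless, with $[Y_a^j]\le d_a$. Put

$$
r_a^j=\mathrm{Tr}\big[O_{t+j}\,(Y_a^j\otimes\mathrm{Tr}_{F_a^j}\rho_{t+j})\big].
$$

Passing from $r_a^j$ to $r_a^{j+1}$ incurs two errors.

- Extending by $\gamma$ costs at most $4d_a\xi_a^2$, by the second part of (C3).
- Replacing the actual gates by $G_g^0$ changes the evolved operator by a traceless $Y$. Telescoping over the gates gives $[Y]\le d_a(\sum d_g)\prod(1+d_g)\le2d_a\xi_a$. By the first part of (C3), this costs at most $3d_a\xi_a^2$.

Consequently $\sum_a|r_a-r_a^L|\le7Ld_*\sum_a\xi_a^2\le d_*\,\mathrm{poly}$.

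*Step 3: The response as a covariance.* Abbreviate $F_a=F_a^L$, $\rho=\rho_{t+L}$ and $O=O'_{t+L}$. Define

$$
H_a=\sum_{i\ge0}N^{2i+1}Y_a^L,\qquad\text{so that}\qquad H_a-N^2H_a=NY_a^L .
$$

Replacing every site of $F_a$ annihilates $Y_a^L$. Thus $[N^iY_a^L]\le M(1-\theta)^id_a$, and $[H_a]\le Md_a/\theta$. Let $h_a$ be the score of $H_a$, and define

$$
\mathrm{Cov}(k,k')=N^\dagger(k\circ k')-N^\dagger k\circ N^\dagger k' .
$$

This vanishes for operators with disjoint supports. By the definition of the score,

$$
\langle\mathrm{Cov}(O,h_a)\rangle_{R_{F_a}\rho}=\mathrm{Tr}\big[O\,\big((H_a-N^2H_a)\otimes\mathrm{Tr}_{F_a}N\rho\big)\big]=r_a^L .
$$

In $\mathrm{Cov}(O,h_a)$ we may replace $O$ by $\tilde O=O-E_{F_a}O$. By (C2), $\|\tilde O\|_{R_{F_a}N\rho}\le\xi_a$. The Schwarz inequality for channels gives $\|N^\dagger k\|_\sigma\le\|k\|_{N\sigma}$. If $\sigma$ has a tensor factor $\gamma_{F_a}$, then by (C5), multiplying on either side by $h_a$ or $N^\dagger h_a$ scales $\|\cdot\|_\sigma$ by at most $d_a\,\mathrm{poly}$. Hence

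$$
\|\mathrm{Cov}(O,h_a)\|_{R_{F_a}\rho}\le d_a\xi_a\,\mathrm{poly},\qquad\|\mathrm{Cov}(O,h_a)\|\le d_a\,\mathrm{poly}.
$$

Now (C1) and (C2) give $|r_a^L-\langle\mathrm{Cov}(O,h_a)\rangle_\rho|\le d_a\xi_a^2\,\mathrm{poly}$.

Put $h=\sum_ah_a$. By Kadison's inequality, the form $\langle\mathrm{Cov}(\cdot,\cdot)\rangle_\rho$ is positive semidefinite. Also $\mathrm{Cov}(O,O)\le I$. Cauchy–Schwarz yields

$$
\Big|\sum_ar_a^L\Big|\le\langle\mathrm{Cov}(h,h)\rangle_\rho^{1/2}+d_*\,\mathrm{poly}.
$$

*Step 4: The variance.* Only overlapping cones contribute to $\mathrm{Cov}(h,h)$, and each cone overlaps at most $M^2$ others. For an overlapping pair, (C2) gives $\|\rho_{F_a\cup F_{a'}}-\gamma\|_1\le2(\xi_a+\xi_{a'})$. Therefore

$$
\langle\mathrm{Cov}(h,h)\rangle_\rho\le\|h\|_\gamma^2+\mathrm{poly}\sum_{F_a\cap F_{a'}\ne\emptyset}d_ad_{a'}(\xi_a+\xi_{a'})\le\|h\|_\gamma^2+d_*\,\mathrm{poly}.
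$$

The scores of the operators $X_a\otimes\gamma$ have disjoint supports and zero mean. They are thus orthogonal, and $\|\sum_aX_a\otimes\gamma\|_*^2\le\sum_ad_a^2$.

All the operators $Y_a^L\otimes\gamma$ arise from these through the *same* $\gamma$-preserving circuit, which contains at least $L$ factors $N$. By (C4) and the definition of $H_a$,

$$
\|h\|_\gamma\le\theta^{-1}(1-\theta)^L\Big(\sum_ad_a^2\Big)^{1/2}.
$$

No factor of $M$ appears here. This proves (C6).

### 3. Completion

Choose $L=\lceil c_2\theta^{-1}\ln\Gamma\rceil$ and then $d_*=(M\Gamma)^{-c_3}$, with large absolute constants $c_2,c_3$. Sum (C6) over the $\Gamma^{O(1)}$ layers and integrate over $s$. Removing the weak driving changes $\Lambda$ by at most $\eta$.

In the resulting circuit, take as core the gates with $d_g>d_*$ and those touching $A$ in the first and last layers. All other gates fix $\gamma$. With a further error of at most $\eta$, Lemma 2 leaves at most

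$$
\Big(2n+d_*^{-2}\sum_gd_g^2\Big)\,6^{L+2}\le\Gamma^{O(1/\varepsilon)}
$$

gates. Rescaling $\eta$ by a constant proves (5). ∎

## Appendix D: Achievability of (6)

It suffices to compute one output bit using $O(\ell^2)$ logical sites, and to repeat the construction $\ell$ times. Majority is computed reversibly by exchanging $011$ and $100$ and keeping the first bit.

We label bits *good* or *bad* according to the faults that occur, in such a way that good bits have their intended values. A majority is good if at least two inputs are good and no fault strikes its output. Put $\alpha=1/32$.

### 1. Transfer through a tree

Let $r$ be the least odd integer above $\log_2(32/\varepsilon)$. Take a binary tree of height $m$. Each node has a bus bit, and each internal node also has a scratch bit and $r$ control bits. All begin in equilibrium.

We use the following result of Ben-Or and Cleve [21]. For a depth-$d$ formula $\varphi$ over $\mathbb F_2$, there is a sequence of at most $4^d$ Toffoli and CNOT gates that performs $b_1\leftarrow b_1+\varphi b_2$. It only reads the inputs of $\varphi$. It uses one additional bit, whose arbitrary initial value is restored.

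Majority has formulas of depth $O(\log r)$. Three such sequences therefore swap two bits conditioned on the majority of a node's controls. To *route* at a node, swap its bus with the left child's bus, and then conditionally swap the two children's buses. This takes $r^{O(1)}$ steps, which we call a round.

A *transfer* takes $r$ copies of each of $m$ address bits, followed by one payload bit. Number these tokens $i=0,\dots,rm$, in order of their destination level $j=\lfloor i/r\rfloor$.

- Token $i$ is swapped into the root bus in round $2i$.
- For each $k<j$, it is routed through level $k$ in round $2i+1+k$.
- If it is an address token, it is swapped into its designated control bit in round $2i+1+j$.

Each operation is applied at all nodes of the relevant level. Simultaneous operations are at least two levels apart, so they use disjoint sites. The controls of a level are loaded before any token is routed through it. Without faults, the payload reaches the addressed leaf.

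To transfer upward, load the controls in the same way and then apply the inverse routings from the leaves to the root. In either direction, a transfer followed by a majority fits in a *stage* of $\tau=mr^{O(1)}$ steps.

For small $\varepsilon$, we can choose an integer $m\ge1/[\varepsilon\ln^{O(1)}(1/\varepsilon)]$ such that

$$
(r+4)\tau\varepsilon\le\alpha,\qquad m2^{-r}\le\alpha.
$$

Call a token good if it starts good and, along its intended path, no fault strikes the site holding it or the $r+4$ sites routing it. Suppose the inputs are independently bad with probability at most $\alpha$. Each token is then bad with probability at most $2\alpha$.

Tokens with the same destination level involve disjoint fault locations. A majority of them are bad with probability at most $2^r(2\alpha)^{r/2}=2^{-r}$. If every level has a good majority, induction on the level shows that all good tokens arrive correctly.

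Call the delivered payload good if its token is good and every level has a good majority. It is bad with probability at most $3\alpha$. The majority of three independent transfers is bad with probability at most $3(3\alpha)^2+\varepsilon\le\alpha$. Likewise, three copies suffice to store a bit for one stage.

### 2. Recursive lookup

We construct a lookup on $j$ blocks of $m$ variables. It lasts $2j$ stages and consumes $I_j$ input copies. If those copies are independently bad with probability at most $\alpha$, its output is bad with probability at most $\alpha$.

At the bottom of the recursion, each leaf corresponds to a complete input $u$. It receives one copy of $u_1$ and negates it if necessary to obtain the desired output bit. The negation is absorbed into the preceding gate, and $I_0=1$.

For $j\ge1$, use $2^m$ child lookups, one for each value of the leading block.

1. Deliver each of the $I_{j-1}$ inputs to the addressed child by three transfers and a majority. Use a separate tree for every transfer.
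2. Run all the children. Meanwhile, store $r$ further copies of each leading variable for $2j-1$ stages in total.
3. Use the stored copies to transfer the addressed child's output upward.
4. Take the majority of three independent copies of steps 1–3.

The estimates above preserve the error bound $\alpha$. The input count obeys

$$
I_j\le9(rm+1)I_{j-1}+rm\,9^j,\qquad\text{so}\qquad I_j\le(27rm)^j .
$$

Pad the last block with copies of $u_1$. For $j=\lceil\ell/m\rceil$, the number of input copies is

$$
I\le\varepsilon^{-O(1)}\,2^{\varepsilon\ell\,\ln^{O(1)}(1/\varepsilon)}.
$$

### 3. Supplying the copies

We use von Neumann's multiplexing [22]. For each variable, start with a pool of $k_0$ copies in the logical register. To double a pool of size $k$, fan each bit out to six copies using resets and CNOT gates. Group the $6k$ copies into random triples and take majorities.

A reset swaps a site with a bath qubit of gap $\beta^{-1}\ln(1/\varepsilon)$, and it fails with probability at most $\varepsilon$. Label all six copies bad if their parent is bad or a fault occurs in their fan-out.

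If at most $1/100$ of a pool is bad, the expected bad fraction of the next pool is at most $3(1/100+O(\varepsilon))^2+O(\varepsilon)$, and its variance is $O(1/k)$. For small $\varepsilon$, that fraction exceeds $1/100$ with probability $O(1/k)$. The same estimate covers the initial noise step.

Take $k_0$ to be a large multiple of $\ell$. Then all pools stay at most $1/100$ bad with probability at least $9/10$. Stop when each has at least $2I$ members, and draw the lookup inputs at random without replacement. Given the previous draws, each is bad with probability at most $1/50<\alpha$.

Badness propagates monotonically, so the bound for independent inputs applies. After the result is swapped into a logical site, it is bad with probability at most $1/10+\alpha+\varepsilon<1/3$.

This probability averages over the random wiring. For a fixed wiring, the law of the labels does not depend on $u$, because the fault locations for different addresses are related by tree automorphisms. Some fixed wiring therefore works for every $u$.

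Only resets change the energy of the environment, each by at most $\beta^{-1}\ln(1/\varepsilon)$ on any trajectory. Over all output bits there are $O(\ell^2(I+\ell))$ resets. This proves (6) for every $x$ and $y$. ∎
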